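# The largest speed-up that inertia can give the reflected–forward–backward algorithm on linear monotone inclusions

Claude

*Autonomous unpublished manuscript*

**MSC:** 47H05, 47J25, 65F10, 65K15

**Keywords:** Inertial method; Linear convergence; Lower bound; Monotone inclusion; Non-normal matrix; Reflected–forward–backward algorithm

**Abstract.** We determine, up to constant factors, how much fixed inertial parameters can speed up the reflected–forward–backward algorithm on a single linear monotone inclusion. The parameters satisfy an explicit positivity condition, which is weaker than the convergence condition of Izuchukwu, Reich and Shehu. For two distinct such parameter choices, the largest ratio of spectral gaps over linear problems in $\mathbb R^d$ has order $d$ if the effective step sizes differ, and order $d/\log d$ if they agree. Moreover, each such choice with a nonzero second inertial parameter beats all one-step inertial variants simultaneously, whatever their step size and inertia, by a factor of order $d/\log d$ on a suitable linear problem. This order is optimal. For bounded linear operators on Hilbert spaces, the same comparison law holds for the number of iterations needed to reach accuracy $\varepsilon$, with $\log(1/\varepsilon)$ in place of $d$, provided that counts below $\log(1/\varepsilon)$ are rounded up to that value.

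## 1. Introduction

Consider a maximal monotone operator $A$ and a monotone $L$-Lipschitz operator $B$ on a real Hilbert space $\mathcal H$, together with the inclusion

$$\text{find } x\in\mathcal H \text{ such that } 0\in(A+B)x. \tag{1.1}$$

Splitting methods for (1.1) use $A$ through its resolvent $J^A_\gamma=(I+\gamma A)^{-1}$ and $B$ through its values. The forward–backward method [1],

$$x_{k+1}=J^A_\gamma(x_k-\gamma Bx_k), \tag{1.2}$$

can diverge when $B$ is a rotation. Tseng [2] restored convergence with a second evaluation of $B$. One evaluation per step suffices for the forward-reflected-backward method of Malitsky and Tam [3],

$$x_{k+1}=J^A_\gamma(x_k-2\gamma Bx_k+\gamma Bx_{k-1}), \tag{1.3}$$

and for the reflected–forward–backward (RFB) method of Cevher and Vũ [4], which extends [5]:

$$x_{k+1}=J^A_\gamma\big(x_k-\gamma B(2x_k-x_{k-1})\big). \tag{1.4}$$

These two methods coincide when $B$ is linear. Method (1.3) converges weakly for $\gamma<1/(2L)$ whenever (1.1) is solvable, and a linear example of Shehu [6] shows that this range cannot be enlarged. For variational inequalities and $\gamma<(\sqrt2-1)/L$, Cai and Zheng [7] obtained a last-iterate residual bound $O(k^{-1/2})$ for (1.4).

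Izuchukwu, Reich and Shehu [8] added two inertial terms to (1.4):

$$x_{k+1}=J^A_\gamma\big(x_k+\theta(x_k-x_{k-1})+\delta(x_{k-1}-x_{k-2})-\gamma B(2x_k-x_{k-1})\big). \tag{1.5}$$

They proved weak convergence for a range of parameters with $\delta\le0\le\theta$. They also reported experiments in which (1.5) outperforms (1.3) and (1.4), and left its rate of convergence, including linear convergence, for future study.

**What is known about the benefit of inertia.** The second inertial term in [8] is motivated by an example of Poon and Liang [9], where two-step inertia speeds up a Douglas–Rachford iteration that one-step inertia slows down. Large gains from momentum are classical when the parameters are fitted to the spectrum of a single matrix [10–12]. In those results the parameters vary with the problem and need not guarantee convergence on other monotone inclusions.

For fixed parameters in the range of [8], examples built from a single matrix give only a bounded gain (see Proposition 3.1). To our knowledge, it has not been determined whether the gain can be unbounded when $A$ and $B$ do not commute, or how much the second inertial term can achieve beyond retuning $\gamma$ and $\theta$.

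In this paper we answer both questions for linear problems. We allow any fixed number of inertial parameters $\theta_1,\dots,\theta_m$, subject to Assumption 3.2 below, which covers the range of [8]. Write $\mathbf a=(\gamma,\theta_1,\dots,\theta_m)$, and call $h=\gamma/(1-\sum_j\theta_j)$ the effective step size. The spectral gap $g(\mathbf a)$ is one minus the asymptotic contraction factor. For two admissible choices $\mathbf a$ and $\tilde{\mathbf a}$ and all large $d$, we prove that

$$\sup_{\substack{\text{linear problems in }\mathbb R^d\\ g(\mathbf a)>0}}\frac{g(\mathbf a)}{g(\tilde{\mathbf a})}\asymp\max\Big\{1,\frac{d}{\log(2+1/\Delta_d)}\Big\},\qquad \Delta_d=|h-\tilde h|+\frac{|\mathbf a-\tilde{\mathbf a}|}{d}. \tag{1.6}$$

The constants are uniform on compact sets of admissible parameters, and one problem realizes the right-hand side for all $\tilde{\mathbf a}$ in such a set. We deduce that the largest gain of an admissible method (1.5) with $\delta\ne0$ over the best-tuned one-step method has order $d/\log d$. We also obtain a dimension-free version of (1.6) for iteration counts.

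Several of our tools are classical. The frequency-domain stability argument goes back to the theory of multistep methods [13]; see [14] for its use with optimistic gradient methods. Lemma 2.2 is a discrete form of an argument of Helffer and Sjöstrand [15]. Davies and Simon [16] showed that a factor linear in the dimension separates spectral and resolvent bounds for contractions, with triangular Toeplitz matrices as the extremal case. Our examples use such a matrix, whose spectrum is very sensitive to perturbations [17], and prescribe a right divisor of a matrix polynomial [18]. What is specific to (1.5) is that changing the parameters perturbs the characteristic operator by a scalar multiple of $B$, and that this multiple can be estimated from both sides.

## 2. Preliminaries

A bounded linear operator $A$ on $\mathcal H$ is monotone if $\langle Ax,x\rangle\ge0$ for all $x$. It is then maximal monotone, and $\|J^A_\gamma\|\le1$. In spectral arguments we pass to the complexification, where monotonicity reads $\operatorname{Re}\langle Ax,x\rangle\ge0$. Conversely, a complex matrix with this property is a monotone operator on $\mathbb C^n=\mathbb R^{2n}$. Neither passage changes operator norms, so neither changes the spectral radius $r(\cdot)$.

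For a polynomial $\varphi$ we use the divided differences

$$\varphi[\zeta,z]=\frac{\varphi(\zeta)-\varphi(z)}{\zeta-z},\qquad \varphi[\zeta,z,z]=\frac{\varphi[\zeta,z]-\varphi'(z)}{\zeta-z}.$$

Both are polynomials in $(\zeta,z)$, so a matrix may be substituted for $\zeta$.

**Lemma 2.1.** *Let $S$ be a $D\times D$ matrix with $\|S^k\|\le K$ for all $k\ge0$ and $r(S)\le1-g$, where $0<g\le1$. Then $\|S^N\|\le e^{-D}$ for some integer $N$ with $D\le N\le C_KD/g$. Here $C_K$ depends only on $K$.*

**Proof.** Put $k=\lceil2/g\rceil$ and $U=S^k$, so that $r(U)\le e^{-2}<1/4$. For $|\zeta|=1/2$,

$$\|(\zeta I-U)^{-1}\|\le\frac{\|\zeta I-U\|^{D-1}}{|\det(\zeta I-U)|}\le(4K+4)^D.$$

Cauchy's formula gives $\|U^j\|\le2^{-j}(4K+4)^D$. Take $j=D\lceil\log_2(e(4K+4))\rceil$ and $N=jk$. □

**Lemma 2.2.** *Let $S$ be an operator on a complex Hilbert space with $\|S^k\|\le K$ for all $k\ge0$. Suppose that $\alpha>0$ and that $I-uS$ has an inverse of norm at most $R$ whenever $|u|\le e^\alpha$. Then, for integers $N\ge1$ and $q\ge2N$,*

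$$\|S^q\|\le K^2\,\frac RN\,e^{\alpha(2N-q)}.$$

**Proof.** We have $r(S)<e^{-\alpha}$. Hence, for a unit vector $X$ and $|u|=e^\alpha$,

$$(I-uS)^{-1}\sum_{k=0}^{N-1}u^kS^kX=\sum_{k\ge0}\min\{k+1,N\}\,u^kS^kX.$$

Parseval's identity gives

$$N^2\sum_{k\ge N}e^{2\alpha k}\|S^kX\|^2\le R^2NK^2e^{2\alpha N}.$$

Each of the $N$ summands with $q-N\le k<q$ is at least $e^{2\alpha(q-N)}K^{-2}\|S^qX\|^2$. The claim follows. □

**Lemma 2.3.** *Let $Z$ be the $n\times n$ lower shift matrix, let $v=n^{-1/2}(1,\dots,1)^{\mathsf T}$, and put*

$$M=2n(I-Z)(I+Z)^{-1}.$$

*Then $M$ is monotone, $\|M\|\le4n^2$, and the only eigenvalue of $M$ is $2n$. For $s\notin\{0,2n\}$,*

$$f(s):=v^*(M-sI)^{-1}v=\frac1{s^2}\left[\Big(\frac{2n+s}{2n-s}\Big)^n-1-s\right]. \tag{2.1}$$

**Proof.** The claims on the norm and the eigenvalue follow from $\|Z\|\le1$ and $Z^n=0$. The inverse of $M$ is

$$V=\tfrac1n\big(\tfrac12I+Z+\dots+Z^{n-1}\big).$$

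Since $V+V^*=vv^*$, both $V$ and $M$ are monotone.

Let $x$ solve $(I-sV)x=(1,\dots,1)^{\mathsf T}$, and put $Y_j=1+\frac sn\sum_{i\le j}x_i$, with $Y_0=1$. The $j$-th equation says that $x_j=(Y_j+Y_{j-1})/2$. Therefore $Y_j=\frac{2n+s}{2n-s}Y_{j-1}$. Now use $v^*(I-sV)^{-1}v=(Y_n-1)/s$ and $s(M-sI)^{-1}=(I-sV)^{-1}-I$. □

## 3. The algorithm and a limit on its speed-up

Fix $L>0$ and an integer $m\ge2$. By a *linear problem* we mean a pair $(A,B)$ that satisfies the following assumption.

**Assumption 3.1.**

(a) $A$ and $B$ are bounded, linear and monotone;

(b) $\|B\|\le L$.

No bound on $\|A\|$ enters our estimates. A solvable affine inclusion takes this form after a translation. We write $T=A+B$.

**Algorithm 1.** *RFB splitting with $m$ inertial terms*

Choose $\mathbf a=(\gamma,\theta_1,\dots,\theta_m)$ with $\gamma>0$, and points $x_{-m},\dots,x_0\in\mathcal H$. For $k\ge0$, compute

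$$\begin{cases}w_k=x_k+\sum_{j=1}^m\theta_j(x_{k+1-j}-x_{k-j}),\\ y_k=2x_k-x_{k-1},\\ x_{k+1}=J^A_\gamma(w_k-\gamma By_k).\end{cases}$$

For $m=2$ this is (1.5). We call $\mathbf a$ *admissible* if it satisfies the next assumption.

**Assumption 3.2.** We have $0<2\gamma L<\min_tQ(t)$, where

$$Q(t)=1-\sum_{j=1}^m\theta_j\,(1+2\cos t+\dots+2\cos jt).$$

**Remark 3.1.** Without inertia, Assumption 3.2 is the sharp condition $\gamma<1/(2L)$ of [3,6]. For $m=2$ and $\theta_2=\delta\le0\le\theta=\theta_1$, we have $Q\ge1-3\theta-\frac54|\delta|$. The conditions in [8, Assumption 3.2] imply $(1+\sqrt2)\gamma L<1-7\theta-9|\delta|$, so all parameters allowed there are admissible.

Put

$$p=1-\sum_j\theta_j,\qquad h=\gamma/p.$$

The mean value of $Q$ is $p$. Thus, if $\mathbf a$ is admissible, then $p>2\gamma L$, and $(h,0,\dots,0)$ is admissible too.

For a linear problem, Algorithm 1 reads

$$(I+\gamma A)x_{k+1}=\sum_{j=0}^mD_jx_{k-j},$$

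where each $D_j$ is a linear combination of $I$ and $B$. Let $S$ be the operator on $\mathcal H^{m+1}$ that maps $(x_k,\dots,x_{k-m})$ to $(x_{k+1},\dots,x_{k+1-m})$. We measure speed by

$$g(\mathbf a)=\max\{0,1-r(S)\},\qquad N(\mathbf a,\varepsilon)=\inf\{N\ge1:\|S^N\|\le\varepsilon\}.$$

Both quantities refer to a fixed problem and to the worst starting points. Set

$$P(u)=1-\sum_{j=1}^m\theta_ju^j,\qquad\varphi(z)=zP(1+z)=pz+O(z^2).$$

The characteristic operator of the recursion is

$$F(u)=I+\gamma A-\sum_{j=0}^mu^{j+1}D_j=(1-u)P(u)I+\gamma A+\gamma u(2-u)B.$$

Equivalently,

$$F(1+z)=\gamma T-\varphi(z)I-\gamma z^2B. \tag{3.1}$$

A tilde marks the objects that belong to a second parameter vector $\tilde{\mathbf a}$. For $t\ge1$, define

$$\Delta_t=|h-\tilde h|+\frac{|\mathbf a-\tilde{\mathbf a}|}t,\qquad \ell_t=\log\Big(2+\frac1{\Delta_t}\Big),\qquad b_t=\min\{t,\ell_t\},\qquad \Phi_t=\frac t{b_t},$$

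with $\ell_t=\infty$ if $\tilde{\mathbf a}=\mathbf a$. The function $b_t$ is nondecreasing in $t$, and $b_t\ge\log2$. The right-hand side of (1.6) is $\Phi_d$.

From now on, $\mathcal K$ is a compact set of admissible parameters, and $\tilde{\mathcal K}$ is a compact subset of $\{\tilde{\mathbf a}:\tilde\gamma\ge0,\ \tilde p>0\}$. The positive constants $c$ and $C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $m$, $L$ and these sets. They never depend on the problem or its dimension.

**Lemma 3.1.** *Consider a linear problem. For any parameters with $\gamma>0$, the operator $I-uS$ is invertible if and only if $F(u)$ is. If $\mathbf a\in\mathcal K$, the following also hold.*

(i) *Whenever the inverses exist, $\|F(u)^{-1}\|\le\|(I-uS)^{-1}\|$. If in addition $|u|\le3$, then $\|(I-uS)^{-1}\|\le C(1+\|F(u)^{-1}\|)$.*

(ii) *For $0\le\alpha\le1$ and $|u|\le e^\alpha$,*

$$\operatorname{Re}\langle F(u)x,x\rangle\ge\gamma\operatorname{Re}\langle Tx,x\rangle+\big(c|1-u|^2-C\alpha\big)\|x\|^2. \tag{3.2}$$

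(iii) *$\|S^k\|\le C$ for all $k\ge0$.*

**Proof.** Write $X=(X_0,\dots,X_m)$ and $Y=(Y_0,\dots,Y_m)$. Put $\xi=X_0-Y_0$ and $\bar Y_j=\sum_{i=0}^ju^{j-i}Y_i$. The equation $(I-uS)X=Y$ is equivalent to

$$X_j=u^j\xi+\bar Y_j\quad(0\le j\le m),\qquad F(u)\xi=u\sum_jD_j\bar Y_j.$$

Thus invertibility of $F(u)$ implies that of $I-uS$, with the second bound in (i).

Conversely, suppose that $I-uS$ is invertible. For $Y=(J^A_\gamma y,0,\dots,0)$, the solution satisfies $F(u)X_0=y$. Also, $F(u)x=0$ implies $(I-uS)(x,ux,\dots,u^mx)=0$. So $F(u)$ is invertible, with the first bound in (i).

To prove (ii), let $\|x\|=1$. For $u=e^{it}$, the identity

$$\cos jt-\cos(j+1)t=(1-\cos t)(1+2\cos t+\dots+2\cos jt)$$

gives $\operatorname{Re}[(1-u)P(u)]=\frac12|1-u|^2Q(t)$. By (3.1),

$$\operatorname{Re}\langle(F(u)-\gamma T)x,x\rangle\ge\big(\tfrac12Q(t)-\gamma L\big)|1-u|^2\ge2c\operatorname{Re}(1-u).$$

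The two outer expressions are harmonic in $u$, so the inequality between them holds on the whole unit disc. There $2\operatorname{Re}(1-u)\ge|1-u|^2$. This proves (3.2) for $\alpha=0$. The general case follows because $F(u)$ and $|1-u|^2$ are $C$-Lipschitz on $|u|\le3$.

To prove (iii), take an initial state of norm one and an integer $N\ge1$. Let $\bar x_k=x_k$ for $1\le k\le N$, and let $\bar x_k=0$ otherwise. By Parseval's identity and (3.2),

$$\sum_{k=1}^N\operatorname{Re}\Big\langle(I+\gamma A)\bar x_k-\sum_jD_j\bar x_{k-1-j},\ \bar x_k\Big\rangle\ge c\sum_{k\in\mathbb Z}\|\bar x_k-\bar x_{k-1}\|^2\ge c\|x_N\|^2.$$

By the recursion, the first entry of the $k$-th inner product equals $\sum_{j\ge k-1}D_jx_{k-1-j}$. It vanishes for $k>m+1$. For $k\le m+1$ both entries are $O(1)$, because $\|S\|\le C$. Hence $\|x_N\|\le C$. □

The next lemma describes the effect of changing the parameters. It underlies both the general bound and the examples.

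**Lemma 3.2.** *Let $\mathbf a\in\mathcal K$ and $\tilde{\mathbf a}\in\tilde{\mathcal K}$, and write*

$$\chi(z)=\tilde\varphi(z)-\frac{\tilde\gamma}\gamma\varphi(z)=\sum_{k=1}^{m+1}\chi_kz^k.$$

*Then*

$$|\chi_1|\asymp|h-\tilde h|,\qquad\sum_k|\chi_k|\asymp|\mathbf a-\tilde{\mathbf a}|. \tag{3.3}$$

*On a disc $|z|<c$ there are analytic functions $\psi$ and $\Theta$, with $\psi(z)=(\tilde h/h)z+O(|z|^2)$ and $|\Theta|\asymp1$, such that*

$$E(z):=z^2-\psi(z)^2=z\chi(z)\Theta(z) \tag{3.4}$$

*and, for every linear problem,*

$$\tilde F(1+\psi(z))=\frac{\tilde\gamma}\gamma F(1+z)+\tilde\gamma E(z)B. \tag{3.5}$$

**Proof.** We have $\chi_1=\tilde p(1-\tilde h/h)$, and clearly $\sum_k|\chi_k|\le C|\mathbf a-\tilde{\mathbf a}|$. Since $\varphi(-1)=\tilde\varphi(-1)=-1$,

$$\tilde\gamma/\gamma-1=\chi(-1),\qquad\tilde\varphi-\varphi=\chi+\chi(-1)\varphi.$$

These identities give the reverse inequality in (3.3).

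Because $\tilde\varphi'(0)=\tilde p\ge c$, the polynomial $\tilde\varphi$ has a bounded analytic local inverse on a disc of fixed radius about $0$. Put $\psi=\tilde\varphi^{-1}\circ((\tilde\gamma/\gamma)\varphi)$. Its expansion is immediate, and (3.5) follows from (3.1). Finally,

$$\chi(z)=\tilde\varphi(z)-\tilde\varphi(\psi(z))=(z-\psi(z))\,\tilde\varphi[z,\psi(z)].$$

So (3.4) holds with $\Theta(z)=(1+\psi(z)/z)/\tilde\varphi[z,\psi(z)]$. This function equals $(1+\tilde h/h)/\tilde p+O(|z|)$, which gives $|\Theta|\asymp1$ on a smaller fixed disc. □

**Lemma 3.3.** *There is an integer $C_0$, depending only on $m$, $L$ and $\mathcal K$, with the following property. Let $\mathbf a,\tilde{\mathbf a}\in\mathcal K$, and let $N\ge\Lambda\ge1$ be integers. For every linear problem,*

$$\|S^N\|\le e^{-\Lambda}\quad\Longrightarrow\quad\|\tilde S^{C_0N}\|\le e^{-b_\Lambda}.$$

**Proof.** Write $b=b_\Lambda$ and $\alpha=\tau b/N$, where $\tau\in(0,1)$ is a small constant to be chosen. Until it is chosen, all constants are independent of $\tau$. Note that $\alpha\le\tau b/\Lambda\le\tau$. We bound $\tilde F(1+\tilde z)$ from below on the disc $|1+\tilde z|\le e^\alpha$.

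By (3.2), there is $C_1$ such that

$$\|\tilde F(1+\tilde z)x\|\ge\alpha\|x\|\qquad\text{if }|\tilde z|^2\ge C_1\alpha. \tag{3.6}$$

Now let $|\tilde z|^2<C_1\alpha$. For small $\tau$ we may apply Lemma 3.2 at $\tilde z$, with the two parameter vectors interchanged. It gives numbers $z=(h/\tilde h)\tilde z+O(\alpha)$ and $E$ such that

$$\frac\gamma{\tilde\gamma}\tilde F(1+\tilde z)=F(1+z)-\gamma EB,\qquad|E|\le C\alpha\big(|h-\tilde h|+|\mathbf a-\tilde{\mathbf a}|\sqrt\alpha\big). \tag{3.7}$$

The parameters are bounded, $\alpha\le b/\Lambda$ and $b\ge\log2$. Hence the last bracket is at most $C\sqrt{b\Delta_\Lambda}$. Also,

$$\Delta_\Lambda=(1+2\Delta_\Lambda)e^{-\ell_\Lambda}\le Ce^{-b}.$$

Consequently,

$$|E|\le C\tau N^{-1}b^{3/2}e^{-b/2}\le C\tau N^{-1}e^{-b/4}. \tag{3.8}$$

Since $\operatorname{Re}\tilde z\le2\alpha$, we have $|1+z|^2=1+2\operatorname{Re}z+|z|^2\le1+C\alpha$. For small $\tau$, this gives $|1+z|^N\le e^{b/4}$. Group the Neumann series of $(I-(1+z)S)^{-1}$ into blocks of $N$ terms. By the hypothesis and Lemma 3.1(i), (iii),

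$$\|F(1+z)^{-1}\|\le CN\sum_{j\ge0}e^{(j+1)b/4}e^{-j\Lambda}\le CNe^{b/4}. \tag{3.9}$$

From (3.7)–(3.9) we obtain

$$\|\tilde F(1+\tilde z)x\|\ge(c-C\tau)N^{-1}e^{-b/4}\|x\|.$$

Fix $\tau$ so small that $c-C\tau\ge c/2$ as well. Together with (3.6), this shows that

$$\|\tilde F(u)x\|\ge cN^{-1}e^{-b/4}\|x\|\qquad(|u|\le e^\alpha).$$

By this uniform bound, the points where $\tilde F(u)$ is invertible form a relatively open and closed subset of the disc. This subset contains $0$, so it is the whole disc. Lemma 3.1 now allows us to apply Lemma 2.2 with $R=CNe^{b/4}$, which gives

$$\|\tilde S^{C_0N}\|\le C\exp\big(b/4+\tau b(2-C_0)\big)\qquad(C_0\ge2).$$

Since $b\ge\log2$, the right-hand side is at most $e^{-b}$ for a sufficiently large constant $C_0$. □

We can now bound the cost of any admissible method from below, on each linear problem, in terms of the cost of any other.

**Theorem 3.1.** *Let $\mathbf a,\tilde{\mathbf a}\in\mathcal K$.*

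(a) *For every linear problem in $\mathbb R^d$,*

$$g(\mathbf a)\le C\,\Phi_d\,g(\tilde{\mathbf a}).$$

(b) *Let $0<\varepsilon\le1/e$ and $\Lambda=\lceil\log(1/\varepsilon)\rceil$. For every linear problem in any real Hilbert space,*

$$N(\tilde{\mathbf a},\varepsilon)\le C\,\Phi_\Lambda\max\{N(\mathbf a,\varepsilon),\Lambda\}\qquad\text{and}\qquad N(\tilde{\mathbf a},\varepsilon)\le C\Lambda\,N(\mathbf a,\varepsilon).$$

**Proof.** (a) We may assume that $g(\mathbf a)>0$. Lemmas 2.1 and 3.1(iii) provide $N$ with $d\le N\le Cd/g(\mathbf a)$ and $\|S^N\|\le e^{-d}$. By Lemma 3.3, $r(\tilde S)\le\exp(-b_d/(C_0N))$. As $b_d\le N$,

$$g(\tilde{\mathbf a})\ge\frac{b_d}{2C_0N}\ge c\,\frac{b_d}d\,g(\mathbf a).$$

(b) We may assume that $N_0=N(\mathbf a,\varepsilon)$ is finite. Put $N=N_0\max\{2,\lceil\Lambda/N_0\rceil\}$. Then

$$\Lambda\le N\le2\max\{N_0,\Lambda\},\qquad\|S^N\|\le\varepsilon^2\le e^{-\Lambda}.$$

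Lemma 3.3 gives $N(\tilde{\mathbf a},\varepsilon)\le C_0N\lceil\Lambda/b_\Lambda\rceil$, which proves the first bound. Applied with $(N_0,1)$ in place of $(N,\Lambda)$, the same lemma gives $\|\tilde S^{C_0N_0}\|\le1/2$. This proves the second bound. □

For two familiar classes of problems, the dimension plays no role.

**Proposition 3.1.** *Let $\mathbf a,\tilde{\mathbf a}\in\mathcal K$, and consider a linear problem in $\mathbb R^d$. If $AB=BA$, or if $A$ and $B$ are both symmetric, then $g(\mathbf a)\asymp g(\tilde{\mathbf a})$, with constants independent of $d$.*

**Proof.** Commuting matrices are simultaneously unitarily triangularizable over $\mathbb C$. Each pair of corresponding diagonal entries is a linear problem on $\mathbb C=\mathbb R^2$. For any parameters, the gap of $(A,B)$ is the least of the gaps of these scalar problems. Apply Theorem 3.1(a) with $d=2$, in both directions.

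In the symmetric case, let $\mu\ge0$ be the least eigenvalue of $T$. Inequality (3.2), with $\alpha=c\min\{1,\mu\}$, gives $g(\mathbf a)\ge c\min\{1,\mu\}$. For real $z$, the matrix $F(1+z)$ is symmetric. Its least eigenvalue is $\gamma\mu\ge0$ at $z=0$. At $z=2h\mu$ it is at most $-\gamma\mu+C\mu^2\le0$, provided that $\mu\le c$. Hence $F(1+z)$ is singular for some $z\in[0,2h\mu]$, and $g(\mathbf a)\le2h\mu$. Since also $g(\mathbf a)\le1$, we get $g(\mathbf a)\asymp\min\{1,\mu\}$ for every $\mathbf a\in\mathcal K$. □

**Remark 3.2.** The commuting case includes $B=0$, where inertia is applied to a single linear resolvent. The symmetric case includes least-squares image recovery with a quadratic regularizer.

Theorem 3.1(a) also applies to the linearized rates of nonlinear problems in $\mathbb R^d$ with continuously differentiable $A$ and $B$. Indeed, the Jacobian of the iteration map at a solution is the matrix $S$ of the linear problem formed by the Jacobians of $A$ and $B$.

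## 4. Extremal examples

We now show that the factor $\Phi$ in Theorem 3.1 has the correct order. Fix $\mathbf a\in\mathcal K$. The competing parameters range over $\tilde{\mathcal K}$ and need not be admissible. Throughout this section, $n$ is an integer that exceeds a sufficiently large constant.

**Example 1.** Let $M$ and $v$ be as in Lemma 2.3, and put $\omega=n^{-3}$. For $j=1,\dots,m+1$, define on $\mathbb C^n$

$$z_j=ij\omega+c_0\omega^2,\qquad W_j=z_jI+\omega^2M,$$

$$B=iL\,vv^*,\qquad T_j=\frac1\gamma\varphi(W_j)+BW_j^2,\qquad A_j=T_j-B. \tag{4.1}$$

The constant $c_0>0$ is chosen as follows. For any fixed $c_0$ and large $n$, we have $\|W_j\|\le(m+2)\omega\le1$. Therefore $\|\gamma T_j-pW_j\|\le C\omega^2$, with $C$ independent of $c_0$. Since $M$ is monotone,

$$\gamma\operatorname{Re}\langle T_jx,x\rangle\ge(pc_0-C)\,\omega^2\|x\|^2.$$

Fix $c_0$ so that $pc_0-C\ge1$ on $\mathcal K$. The matrix $B$ is skew-Hermitian and has norm $L$. Hence each $(A_j,B)$ is a linear problem whose only solution is $0$.

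The term $BW_j^2$ makes the characteristic operator factor exactly for the parameters $\mathbf a$. For other parameters, the rank-one term in (3.5) remains and creates a slow eigenvalue. The next two lemmas make this precise.

**Lemma 4.1.** *On each problem of Example 1, $g(\mathbf a)\ge n\omega^2$.*

**Proof.** Write $W=W_j$. By (3.1) and (4.1),

$$F(1+z)=G(z)(W-zI),\qquad G(z)=\varphi[W,z]+\gamma B(W+zI).$$

For $|1+z|\le2$ we have $G(z)=G_0(z)+O(\omega)$, where $G_0(z)=P(1+z)I+\gamma zB$. The matrix $G_0(z)$ is normal, with eigenvalues

$$P(1+z)+\gamma z\beta,\qquad\beta\in\{0,iL\}.$$

These numbers do not vanish when $|1+z|\le1$. At $z=0$ they equal $p$. For $z\ne0$, multiplying them by $-z$ gives the characteristic operator of the scalar problem $(-\beta,\beta)$, which is nonzero by (3.2) with $\alpha=0$.

By compactness, $\|G_0(z)^{-1}\|\le C$ on a disc $|1+z|\le1+c$. So $G(z)$ is invertible there for large $n$. In that disc, $F(1+z)$ can be singular only at the eigenvalue $z=z_j+2n\omega^2$ of $W$, where $|1+z|\ge1+2n\omega^2$. By Lemma 3.1, $r(S)\le(1+2n\omega^2)^{-1}\le1-n\omega^2$. □

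**Lemma 4.2.** *There is a constant $c_1\in(0,1)$ with the following property. If $\tilde{\mathbf a}\in\tilde{\mathcal K}$, $\tilde\gamma>0$ and $\ell_n\le c_1n$, then $g(\tilde{\mathbf a})\le C\omega^2\ell_n$ on at least one of the $m+1$ problems of Example 1.*

**Proof.** *Step 1: choice of the problem.* The hypothesis implies $\tilde{\mathbf a}\ne\mathbf a$, so $\chi\ne0$. The matrix $((ij)^k)_{1\le j,k\le m+1}$ is invertible. Hence some $j$ satisfies

$$|\chi(ij\omega)|\ge c\sum_{k=1}^{m+1}|\chi_k|\omega^k. \tag{4.2}$$

Fix this $j$, write $W=W_j$, and put

$$\eta=-\frac{i\gamma L\,E(ij\omega)}{p\,\omega^2}.$$

By (3.3), (3.4) and (4.2),

$$C\ge|\eta|\ge c\big(|h-\tilde h|+|\mathbf a-\tilde{\mathbf a}|\,n^{-3m}\big)\ge c\,\Delta_n^{3m}.$$

The last inequality uses the boundedness of the parameters. Therefore

$$\big|\log|\eta|\big|\le C\ell_n. \tag{4.3}$$

Consider points $z=z_j+\omega^2s$ with $|s|\le n$. They satisfy $|z-ij\omega|\le Cn^{-2}\omega$. By (3.4) and (4.2), uniformly in $s$,

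$$E(z)=E(ij\omega)\big(1+O(n^{-2})\big). \tag{4.4}$$

*Step 2: a scalar equation.* By (3.1), (3.5) and (4.1),

$$\frac\gamma{\tilde\gamma}\tilde F(1+\psi(z))=\varphi(W)-\varphi(z)I+\gamma B\big(W^2-\psi(z)^2I\big).$$

The matrix $\varphi(W)-\varphi(z)I$ is invertible, since it is the product of $\varphi[W,z]=pI+O(\omega)$ and $W-zI=\omega^2(M-sI)$. As $B$ has rank one, $\tilde F(1+\psi(z))$ is singular exactly when the analytic function

$$\mathcal D(s)=1+i\gamma L\,v^*\big(W^2-\psi(z)^2I\big)\big(\varphi(W)-\varphi(z)I\big)^{-1}v$$

vanishes. We use the identity

$$\frac{\zeta^2-\psi(z)^2}{\varphi(\zeta)-\varphi(z)}=\frac{E(z)}{\varphi'(z)(\zeta-z)}+\frac{\zeta+z-E(z)\varphi[\zeta,z,z]/\varphi'(z)}{\varphi[\zeta,z]}.$$

When $W$ is substituted for $\zeta$, the last fraction has norm $O(\omega)$. Together with (4.4) and $\varphi'(z)=p+O(\omega)$, this gives

$$\mathcal D(s)=1+O(\omega)-\big(1+O(n^{-2})\big)\,\eta f(s)\qquad(|s|\le n), \tag{4.5}$$

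where $f$ is the function in (2.1).

*Step 3: a zero with $|s|\le C\ell_n$.* Substitute $s=2n\tanh(\xi/2n)$. Then (2.1) becomes

$$f(s)=\frac{e^\xi-1-s}{s^2}.$$

For a large constant $C_2$, choose $y\in2\pi\mathbb Z$ with $C_2\ell_n\le y\le(C_2+10)\ell_n$. This is possible because $10\ell_n\ge10\log2>2\pi$. Using the principal logarithm, put

$$\xi_0=iy+\operatorname{Log}(-y^2/\eta),\qquad\text{so that}\qquad\eta e^{\xi_0}=-y^2.$$

If $C_2$ is large enough, then (4.3) shows that, on the disc $|\xi-\xi_0|\le1$,

$$|\xi-iy|\le2\log y+C\ell_n+\pi+1\le y/100.$$

Set $c_1=1/(10(C_2+10))$, so that $y\le n/10$. On the disc we then have $|\xi/2n|\le0.051$, and hence $|s/\xi-1|\le0.003$. It follows that $|s/(iy)-1|\le1/50$. In particular,

$$|s|\le2y\le n,\qquad\big|-y^2/s^2-1\big|\le1/20.$$

Since $|\eta|\le C$, we obtain, again for large $C_2$,

$$\big|\eta f(s)-e^{\xi-\xi_0}\big|\le\frac e{20}+\frac{|\eta|\,|1+s|}{|s|^2}\le\frac15.$$

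By (4.5), for large $n$,

$$\big|\mathcal D(s)-(1-e^{\xi-\xi_0})\big|\le\tfrac14\qquad(|\xi-\xi_0|\le1).$$

On the boundary circle, the exponential series gives $|1-e^{\xi-\xi_0}|\ge3-e>1/4$. By Rouché's theorem, $\mathcal D$ has a zero $s$ with $|s|\le2y\le C\ell_n$.

*Step 4: the slow eigenvalue.* At this zero, put $u=1+\psi(z)$. By Lemma 3.1, $1/u$ is an eigenvalue of $\tilde S$. We have $\psi(z)=(\tilde h/h)z+O(\omega^2)$ and $\operatorname{Re}z=\omega^2(c_0+\operatorname{Re}s)$. Thus

$$|u|^2=1+2\operatorname{Re}\psi(z)+|\psi(z)|^2\le1+C\omega^2\ell_n,$$

and $g(\tilde{\mathbf a})\le C\omega^2\ell_n$. □

**Example 2.** Given a large integer $d$, let $n=\lfloor(d-3)/(2m+2)\rfloor$ and $\omega=n^{-3}$. Form the orthogonal direct sum of the following problems:

(a) the $m+1$ problems of Example 1;

(b) the rotation problem $A=0$, $B=iL$ on $\mathbb C$;

(c) the problem $A=n\omega^2I$, $B=0$ on the remaining $d-2(m+1)n-2\ge1$ real coordinates.

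This is a linear problem in $\mathbb R^d$, and its only solution is $0$.

**Theorem 4.1.** *There is $d_0$, depending only on $m$, $L$, $\mathcal K$ and $\tilde{\mathcal K}$, such that the following holds for every $\mathbf a\in\mathcal K$ and $d\ge d_0$. On the problem of Example 2, $g(\mathbf a)>0$, and every $\tilde{\mathbf a}\in\tilde{\mathcal K}$ with $\tilde\gamma>0$ satisfies*

$$g(\mathbf a)\ge c\,\Phi_d\,g(\tilde{\mathbf a}). \tag{4.6}$$

*If $\lceil\log(1/\varepsilon)\rceil=d$, then on the same problem*

$$N(\tilde{\mathbf a},\varepsilon)\ge c\,\Phi_d\max\{N(\mathbf a,\varepsilon),d\}. \tag{4.7}$$

**Proof.** The gap of a direct sum is the least of the gaps of its summands.

Consider first the parameters $\mathbf a$. Lemma 4.1 covers the summands (a). On (b), $F(1)=i\gamma L\ne0$, and (3.2) shows that $F$ does not vanish elsewhere in the closed unit disc. By compactness of $\mathcal K$, the gap on (b) is at least $c$. On (c), inequality (3.2) with $\alpha=cn\omega^2$ gives a gap of at least $cn\omega^2$. Since $n\asymp d$,

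$$g(\mathbf a)\ge c\,d\,\omega^2. \tag{4.8}$$

Now consider $\tilde{\mathbf a}$. If $\ell_n\le c_1n$, then $b_n=\ell_n$ and Lemma 4.2 applies. Otherwise $b_n\ge c_1n$, and we use (c). There $\tilde F(1+z)$ vanishes when $\tilde\varphi(z)=\tilde\gamma n\omega^2$, and this equation has a root $z=O(n\omega^2)$. In both cases,

$$g(\tilde{\mathbf a})\le C\omega^2b_n\le C\omega^2b_d. \tag{4.9}$$

Estimates (4.8) and (4.9) prove (4.6).

For (4.7), note that $\varepsilon\ge e^{-d}$. By (4.8) and Lemmas 2.1 and 3.1(iii),

$$\max\{N(\mathbf a,\varepsilon),d\}\le C\omega^{-2}.$$

The right-hand side of (4.9) is at most $1/2$ for large $d$, so $\|\tilde S^N\|\ge r(\tilde S)^N\ge\exp(-CN\omega^2b_d)$ for all $N$. As $\log(1/\varepsilon)\ge d-1$, it follows that $N(\tilde{\mathbf a},\varepsilon)\ge c\,\omega^{-2}d/b_d$. □

Theorems 3.1 and 4.1 together prove (1.6). They also show that the first bound of Theorem 3.1(b) has the correct order as $\varepsilon\to0$. For fixed parameters, (1.6) gives the following dichotomy.

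**Corollary 4.1.** *Let $\mathbf a\ne\tilde{\mathbf a}$ be fixed admissible parameters. As $d\to\infty$, the supremum of $g(\mathbf a)/g(\tilde{\mathbf a})$ over linear problems in $\mathbb R^d$ with $g(\mathbf a)>0$ has order*

$$d\quad\text{if }h\ne\tilde h,\qquad\qquad d/\log d\quad\text{if }h=\tilde h.$$

In particular, compare an admissible method (1.5) with RFB at the same step size $\gamma<1/(2L)$, as in the experiments of [8]. If $\theta+\delta\ne0$, the largest gain on linear problems has order $d$.

Finally, we let the competitor be tuned to the problem without any restriction. Define

$$g_0^*=\sup_{\tilde\gamma>0}g(\tilde\gamma,0,\dots,0),\qquad g_1^*=\sup_{\tilde\gamma>0,\ \tilde\theta\in\mathbb R}g(\tilde\gamma,\tilde\theta,0,\dots,0).$$

**Corollary 4.2.** *Fix an admissible $\mathbf a$. The suprema below are over linear problems in $\mathbb R^d$ with $g(\mathbf a)>0$, the dimension $d$ is large, and the constants depend on $\mathbf a$ and $L$.*

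(i) *If $\theta_j\ne0$ for some $j\ge2$, then $\sup\, g(\mathbf a)/g_1^*\asymp d/\log d$.*

(ii) *If $\theta_j\ne0$ for some $j\ge1$, then $\sup\, g(\mathbf a)/g_0^*\asymp d/\log d$.*

**Proof.** By Remark 3.1, the vector $\tilde{\mathbf a}=(h,0,\dots,0)$ is admissible. It has $\tilde h=h$, so Theorem 3.1(a) gives both upper bounds.

For the lower bounds we use Example 2. On its summand (b), a one-step method has the characteristic polynomial $\lambda^2+a_1\lambda+a_0$, where

$$a_1=-(1+\tilde\theta-2i\beta),\qquad a_0=\tilde\theta-i\beta,\qquad\beta=\tilde\gamma L.$$

If both roots lie in the open unit disc, the Schur–Cohn test gives $|a_1-\bar a_1a_0|<1-|a_0|^2$. Squaring yields

$$(1-\tilde\theta^2-2\beta^2)^2+\beta^2(1+\tilde\theta)^2<(1-\tilde\theta^2-\beta^2)^2,$$

that is, $3\beta^2<(1+\tilde\theta)(1-3\tilde\theta)$. Thus every one-step method with a positive gap on Example 2 belongs to the compact set

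$$\tilde{\mathcal K}=[0,1/L]\times[-1,1/3]\times\{0\}^{m-1},$$

on which $\tilde p\ge2/3$.

In case (i), $\mathbf a\notin\tilde{\mathcal K}$. Hence $\Delta_d\ge c/d$ and $\Phi_d\ge cd/\log d$ throughout $\tilde{\mathcal K}$, and (4.6) proves the claim. In case (ii), argue in the same way with $\tilde{\mathcal K}=[0,1/L]\times\{0\}^m$. □

**Remark 4.1.** Inertia can also lose by an unbounded factor. Take $m=2$ and $\mathbf a=(\gamma,0,0)$ with $0<\gamma<1/(2L)$. The set

$$\tilde{\mathcal K}=[0,1/L]\times[0,1/7]\times[-1/9,-5/54]$$

contains all parameters with $\delta<0$ allowed in [8, Assumption 3.2]. By Theorem 4.1, there is one linear problem in $\mathbb R^d$ on which RFB beats all of them by a factor of at least $cd/\log d$.

**Remark 4.2.** The examples are built for the given parameters and say nothing about typical problems. Theorems 3.1 and 4.1 quantify how precise the tuning must be. If $\tilde{\mathbf a}\in\mathcal K$ and $|\tilde{\mathbf a}-\mathbf a|=e^{-t}$ with $\log d\le t\le d$, then $g(\tilde{\mathbf a})\asymp(t/d)\,g(\mathbf a)$ on Example 2.

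## 5. Conclusion and future research

For linear monotone inclusions and parameters satisfying Assumption 3.2, we have found the exact order of the largest speed-up of one inertial RFB method over another. In dimension $d$ it is $d$ when the effective step sizes differ, and $d/\log d$ for distinct methods with the same effective step size. A nonzero second inertial parameter can yield a gain of order $d/\log d$ that no choice of step size and one-step inertia reproduces, and it cannot yield more. The gain stays bounded when the two matrices commute or are both symmetric.

We have not determined the leading constants in (1.6). We also do not know whether the maximum with $\Lambda$ can be removed from the first bound of Theorem 3.1(b). A further question is whether the ratio of linear rates, measured as one minus the contraction factor, is bounded in terms of the dimension for nonsmooth nonlinear inclusions.
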